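\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Reg}{\mathcal{R}_{N,T}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Logarithmic Regret for\\ Multi-Task Conservative Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
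This paper determines, up to logarithmic factors, the minimax regret of conservative multi-task linear bandits with a fixed number of Gaussian arms. There are $T$ tasks in dimension $d$, their parameters span at most $r$ dimensions, and in each of $N$ rounds every task must earn nearly as much as a baseline. For parameters of unit scale, Lin and Moothedath gave a regret bound of order $T\sqrt N$ under lower bounds on the sample size. We give a polynomial-time safe algorithm that needs no such conditions. Its expected regret is $O(\sigma^2r(d+T)\log N)$ plus a term independent of $N$, where $\sigma$ is the noise level. Up to logarithms, that term is $(1+s^2)[r(d+T)+T\min\{\sqrt d,s^2\}]$, where $s$ is the ratio of noise to safety margin. It falls to $(1+s^2)r(d+T)$ when the tasks are well conditioned. We prove matching lower bounds for both rates and for the coefficient of $\log N$. For Gaussian baselines with known rewards, the case analyzed by Lin and Moothedath, the regret is $\widetilde O(r(d+T))$ uniformly in the horizon, the noise and the condition number.
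\end{abstract}

\section{Introduction}
In a conservative linear bandit, the learner is given a baseline action in each round and must never earn much less than it. When many such tasks run side by side and share a low-dimensional representation, pooling their data should shorten the period of cautious play. Lin and Moothedath \cite{LM26} formalized this as constrained multi-task representation learning (CMTRL). Their main result \cite[Theorem~4]{LM26} bounds the regret by a constant times $\mu\sigma^\star_{\max}\sqrt{rNT\log(1/\delta)}$. Here $\mu$ is an incoherence parameter and $\sigma^\star_{\max}$ is the top singular value of the parameter matrix. If the task parameters are scaled to have norm at most one, then $\mu\sigma^\star_{\max}\geqslant\sqrt{T/r}$, so this bound is at least of order $T\sqrt N$.

Three questions remain. Is $\sqrt N$ the right growth? Can one drop the assumption that greedily selected actions are standard Gaussian, which \cite{LM26} leaves to future work? And how much of the cost of safety can the tasks share? We answer all three for Gaussian arms.

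\noindent{\bf Main Contributions:}
(1)~We give a safe algorithm whose expected regret depends on the horizon only through a term of order $\sigma^2r(d+T)\log N$ (Theorem~\ref{thm:regret}). The baselines may be chosen adversarially before the arms are drawn. There is no condition on the sample size or the condition number.
(2)~For Gaussian baselines with known rewards, we obtain regret $\widetilde O(r(d+T))$ for all $N$ without ever falling below the baseline. If those rewards are hidden, the regret is still polylogarithmic in $N$ (Theorem~\ref{thm:gauss}).
(3)~We assume nothing about the law of the selected actions. One orthogonal transformation turns greedy data into an exact Gaussian regression sample (Lemma~\ref{lem:rot}).
(4)~We prove matching lower bounds (Theorem~\ref{thm:lower}). They show that the cost of \emph{estimating} the parameters is shared among the tasks. The cost of \emph{verifying} that an estimate is safe to use must in general be paid by each task, and it can be larger by a factor of about $\sqrt d/r$.

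\noindent{\bf Related Work:}
The closest work is \cite{LM26}, which builds on \cite{LMV24}. Unconstrained low-rank multi-task bandits are studied in \cite{Yang21,Hu21,Cella23} and more recently in \cite{RepUCB}, with bounds that grow as $\sqrt N$; see Table~\ref{tab}. The $\sqrt N$ lower bound of \cite{Yang21} does not apply here because, as in \cite{LM26}, the parameter norms are bounded away from zero. Stage-wise constraints for a single task are treated in \cite{KB20,MTA20,PGB24}. Exploring by slightly perturbing the baseline is an idea of \cite{KB20,MTA20}.

Logarithmic regret under diverse contexts is known for one unconstrained task \cite{GZ13,BBK21,KO24}, and for tasks that differ sparsely \cite{XB21}. For one task with Gaussian arms, \cite{SZB26} computes the exact asymptotic Bayes regret. Our one-round calculations extend identities found there to the presence of a baseline. These works have neither a low-rank model nor a safety constraint. Our rotation of greedy data is related to the simulation argument of \cite{RSVW20}. Confidence balls built from held-out residuals and U-statistics are classical \cite{RV06,NvdG13}. The rate $\min\{s^2\sqrt d,s^4\}$ corresponds to the detection boundary for regression with a non-adaptive design \cite{ITV10,CN15}. Our contribution on this point is to show that stage-wise safety forces an adaptive learner to pay this rate for every task, and that nothing more is needed.

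\begin{table}[h]
\centering
\caption{Regret up to logarithms for parameter norms and noise of order one. Here $\gamma$ is the safety margin and $\kappa$ the condition number. The action models differ between works.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Shared representation & Constraint & Regret\\
\midrule
\cite{Yang21,Cella23} & yes & no & $T\sqrt{rN}+\sqrt{drNT}$\\
\cite{Hu21} & yes & no & $T\sqrt{drN}+d\sqrt{rNT}$\\
\cite{RepUCB}, bounded $\kappa$ & yes & no & $T\sqrt{drN}$\\
\cite{MTA20}, run per task & no & yes & $dT\sqrt N$\\
\cite{LM26}, Gaussian baseline, bounded $\kappa$ & yes & yes & $T\sqrt N$\\
\midrule
This work, Gaussian baseline, any $\kappa$ & yes & yes & $r(d+T)$\\
This work, general baseline, bounded $\kappa$ & yes & yes & $r(d+T)/\gamma^2$ (tight)\\
This work, general baseline, any $\kappa$ & yes & yes & $[r(d+T)+T\min\{\sqrt d,\gamma^{-2}\}]/\gamma^2$ (tight)\\
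\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
\subsection{Conservative Multi-Task Bandits}
Task $t\in[T]$ has an unknown parameter $\theta_t\in\bR^d$. In round $n$ it is shown a baseline action $b_{n,t}\in\bR^d$ and its mean reward $r_{b_{n,t}}=b_{n,t}^\top\theta_t$. It is then shown $K\geqslant1$ arms $\xi_{n,t,1},\dots,\xi_{n,t,K}$. The learner picks $x_{n,t}$ in the convex hull $\mathcal X_{n,t}$ of the baseline and the arms, so the mixtures used in \cite{LM26} are allowed. It observes $y_{n,t}=x_{n,t}^\top\theta_t+\eta_{n,t}$. For a given $\alpha\in(0,1)$, the aim is to minimize
\begin{equation}\label{eq:problem}
\Reg=\sum_{n=1}^N\sum_{t=1}^T\Big(\max_{x\in\mathcal X_{n,t}}x^\top\theta_t-x_{n,t}^\top\theta_t\Big)
\quad\text{subject to}\quad x_{n,t}^\top\theta_t\geqslant(1-\alpha)r_{b_{n,t}}\ \text{ for all }n,t .
\end{equation}
An algorithm is \emph{$\delta$-safe} if, on every instance satisfying the assumptions below, all the constraints hold simultaneously with probability at least $1-\delta$. Throughout, $\delta\in(0,1/2)$.

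\subsection{Preliminaries}
\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_j(\cdot)$ for the $j$th largest singular value, $P_{\cU}$ for the orthogonal projector onto $\cU$, and $x_+=\max\{x,0\}$. The letter $G$ denotes a standard normal variable, and $\ell_K=\sqrt{\log 2K}$. Let $\Theta=[\theta_1\cdots\theta_T]$ and $\kappa=\lambda_1(\Theta)/\lambda_r(\Theta)\in[1,\infty]$. We drop the indices $n,t$ when they are clear.

\begin{assume}\label{as:rank}
The rank of $\Theta$ is at most $r\leqslant\min\{d,T\}$, and $0<l\leqslant\|\theta_t\|\leqslant1$ for all $t$. We set $\mu=1/l$.
\end{assume}
\begin{assume}\label{as:gauss}
The arms are $\cN(0,I_d)$ and the noises are $\cN(0,\sigma^2)$. Each is independent of everything generated before it.
\end{assume}
\begin{assume}\label{as:base}
The baselines of a round may depend on $\Theta$ and on the past in any way, subject to $0<r_l\leqslant r_{b_{n,t}}\leqslant1$.
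\end{assume}
The upper bounds equal to one only fix the unit of reward. The learner knows $r,l,r_l,\sigma$ and $\alpha$, but need not know $\kappa$ or $N$. We define the safety margin $\gamma=\alpha r_l$, the ratio $s=\sigma/\gamma$, and
\begin{equation}\label{eq:psi}
\Psi_0=(1+s^2)\,r(d+T),\qquad
\Psi=\Psi_0+(1+s^2)\min\big\{T\sqrt d,\ Ts^2,\ \kappa^2r(d+T)\big\}.
\end{equation}
We write $\Psi_\infty$ for the value of $\Psi$ at $\kappa=\infty$.

\begin{remark}\label{rem:model}
The regret proof in \cite{LM26} treats the optimal action and the played action as standard Gaussian vectors. Taken literally, this makes the expected regret zero. We therefore place the Gaussian assumption on the arms that are \emph{offered}. That proof also takes the baselines to be standard Gaussian. Such baselines violate Assumption~\ref{as:base}, and Theorem~\ref{thm:gauss} treats them separately.
\end{remark}

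\section{Proposed Certified Greedy Algorithm}
Epoch $m\geqslant1$ consists of $N_m=2^{m-1}$ rounds. Each task enters it with an estimate $\hth_t$ and a radius $\epsilon_t$ that is meant to bound $\|\theta_t-\hth_t\|$. With a large absolute constant $C_1$ and $p=\bP(G\geqslant3/l)$, set
\begin{gather*}
L_m=\log\frac{2^{m+1}dTK}{\delta},\qquad \beta_m=5\sqrt{L_m},\qquad \rho_m=\frac{\gamma}{1+\beta_m},\qquad n_m=\Big\lfloor\frac{pN_m}{10}\Big\rfloor,\\
\nu_m^2=4+\frac{\sigma^2}{\rho_m^2},\qquad \omega_m^2=\frac{C_1\nu_m^2(d+T)L_m}{n_m}.
\end{gather*}
The epoch is \emph{long} if $n_m\geqslant C_1L_m$. A \emph{Gaussian batch} of size $n$ and noise level $\varsigma$ for $\theta$ is a pair $(X,X\theta+\eta)$, where $X\in\bR^{n\times d}$ has i.i.d.\ standard normal entries and $\eta\sim\cN(0,\varsigma^2I_n)$ is independent of $X$.

\subsection{Safe Exploration and Greedy Play}
Let $w_t=\beta_m\epsilon_t$. Task $t$ is \emph{greedy} in epoch $m$ if $w_t\leqslant l/2$ and $\|\hth_t\|\geqslant l/2$. Otherwise it is \emph{probing}. Each task makes this decision separately, so a few hard tasks do not delay the others.

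A probing task plays $(1-\rho_m)b+\rho_m\xi_1$. Its first $4n_m$ pairs $\big(\xi_1,(y-(1-\rho_m)r_b)/\rho_m\big)$ form a Gaussian batch with noise level $\sigma_t=\sigma/\rho_m$.

A greedy task finds the arm $\hx$ that maximizes $\xi^\top\hth_t$. It plays $\hx$ if
\begin{equation}\label{eq:rule}
\hx^\top\hth_t\geqslant r_b+(w_t-\gamma)_+,
\end{equation}
and plays $b$ otherwise. Put $u=\hth_t/\|\hth_t\|$, and \emph{mark} the round if $\hx^\top u\geqslant3/l$. In a marked round $\hx^\top\hth_t\geqslant3/2$, so $\hx$ is played whatever the baseline is.

Stack the first $4n_m+1$ marked rounds as $(X,y)$, put $Z=Xu$, and draw $g\sim\cN(0,I_{4n_m})$. If $\|g\|\leqslant\|Z\|$, take the Householder reflection that sends $Z$ to $(g,\sqrt{\|Z\|^2-\|g\|^2})$, and let $Q$ consist of its first $4n_m$ rows. The task's batch is $(QX,Qy)$, with $\sigma_t=\sigma$. The collection \emph{fails} if there are too few marked rounds or if $\|g\|>\|Z\|$.

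\subsection{Estimation and Certification}
Split each task's batch into four batches $(X_t^{(i)},y_t^{(i)})$ of size $n_m$, and write $h_t^{(i)}(\vartheta)=X_t^{(i)\top}(y_t^{(i)}-X_t^{(i)}\vartheta)/n_m$. Let $Y$ be the matrix with columns $\hth_t+h_t^{(1)}(\hth_t)$, and let $\hP$ project onto its top $r$ left singular vectors. The new estimate is
\begin{equation}\label{eq:est}
\hth_t^+=\text{the projection of }\hP\big(\hth_t+h_t^{(2)}(\hth_t)\big)\text{ onto the unit ball}.
\end{equation}
We compute three bounds on its squared error:
\begin{align*}
A_t&=2\Big(\frac{\|y_t^{(3)}-X_t^{(3)}\hth_t^+\|^2}{n_m}-\sigma_t^2\Big)+C_1\sigma_t^2\sqrt{\frac{L_m}{n_m}},\\
U_t&=2\,h_t^{(3)}(\hth_t^+)^\top h_t^{(4)}(\hth_t^+)+\frac{C_1\nu_m^2L_m\sqrt d}{n_m},\qquad
S=\frac{5\omega_m^2}{(\lambda_r(Y)-\omega_m)_+^2}\in(0,\infty].
\end{align*}
The new radius is given by
\begin{equation}\label{eq:rad}
(\epsilon_t^+)^2=\big(\min\{A_t,U_t,S,4\}\big)_+ .
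\end{equation}

\begin{algorithm}[h]
\caption{Certified Greedy}\label{alg}
\begin{algorithmic}[1]
\State $(\hth_t,\epsilon_t)\gets(0,2)$ for all $t$
\For{$m=1,2,\dots$}
\State For $N_m$ rounds, probing tasks play $(1-\rho_m)b+\rho_m\xi_1$ and greedy tasks follow \eqref{eq:rule}
\If{the epoch is long and no collection fails}
\State $(\hth_t,\epsilon_t)\gets(\hth_t^+,\epsilon_t^+)$ for all $t$, using \eqref{eq:est} and \eqref{eq:rad}
\Else
\State $(\hth_t,\epsilon_t)\gets(0,2)$ for all $t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results and Guarantees}
We state safety first, then the estimation guarantee, the regret bounds and the lower bounds. Assumptions~\ref{as:rank}--\ref{as:base} are in force unless we say otherwise. In the upper bounds, $C$ depends only on $\mu$.

\begin{theorem}\label{thm:safe}
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies the constraint in \eqref{eq:problem} for all tasks and all $n\geqslant1$.
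\end{theorem}

The proof, in Appendix~\ref{app:safe}, rests on the validity of the radii. The next theorem provides it, and also shows that the radii are not much larger than the true errors.

\begin{theorem}\label{thm:est}
Let epoch $m$ be long, condition on any history before it, and put $\Delta_t=\theta_t-\hth_t^+$. With probability at least $1-e^{-8L_m}$, no collection fails, $\sum_t\|\Delta_t\|^2\leqslant5r\omega_m^2$, and for every $t$,
\begin{equation}\label{eq:radbound}
\|\Delta_t\|^2\leqslant(\epsilon_t^+)^2\leqslant3\|\Delta_t\|^2+C\min\Big\{\sigma_t^2\sqrt{\frac{L_m}{n_m}},\ \frac{\nu_m^2L_m\sqrt d}{n_m},\ \frac{\omega_m^2}{\lambda_r(\Theta)^2}\Big\}.
\end{equation}
If all tasks are greedy in epoch $m$ and $\max_t\|\theta_t-\hth_t\|\leqslant D$, then also
\begin{equation}\label{eq:mse}
\bE\Big[\one\{\text{no collection fails}\}\sum_t\|\Delta_t\|^2\Big]\leqslant\frac{Cr(d+T)(\sigma^2+D^2)}{n_m}.
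\end{equation}
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{thm:est}.} The total error does not involve $\kappa$, because we never need to recover the shared subspace itself. Some tasks may be estimated poorly, and \eqref{eq:radbound} lets the learner find out which. The proof is in Appendix~\ref{app:est}.

\begin{theorem}[Main result]\label{thm:regret}
Let $L_\star=\log\frac{2dTK(1+\sigma)}{\gamma\delta}$. For every $N\geqslant1$, Algorithm~\ref{alg} satisfies
\[
\bE\,\Reg\leqslant C\,\Psi L_\star^7+C\,\ell_K\,\sigma^2r(d+T)\log N
\]
and $\bE\,\Reg\leqslant C\ell_KNT$. Moreover, $\Reg\leqslant C\Psi\log^7(2NdTK/\delta)$ with probability at least $1-2\delta$.
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{thm:regret}.} In the expected regret, the margin and the condition number affect only a term that does not grow with $N$. The running time is $O(NTKd)$, plus one singular value decomposition of a $d\times T$ matrix and one projection in each of $O(\log N)$ epochs.

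\noindent{\bf Proof Sketch (Details in Appendix~\ref{app:regret}).} A greedy task errs only when two options are close, so its regret per round is quadratic in its error and in $(w_t-\gamma)_+$. A probing task has constant regret per round, but Theorem~\ref{thm:est} limits the number of such tasks. Each epoch thus costs $\widetilde O(\Psi)$. After $O(L_\star)$ epochs all $w_t$ are below $\gamma$, and \eqref{eq:mse} bounds the rest.

\begin{theorem}\label{thm:gauss}
In place of Assumption~\ref{as:base}, let the baselines be independent $\cN(0,I_d)$ vectors. In each case below, a variant of Algorithm~\ref{alg} ensures $x_{n,t}^\top\theta_t\geqslant r_{b_{n,t}}$ for all $n,t$ with probability at least $1-\delta$. For every $N$, the stated bound holds both in expectation and with probability at least $1-2\delta$, with $C$ polynomial in $\mu$.
\begin{enumerate}
\item[(a)] If the baseline rewards are shown, then $\Reg\leqslant C\,r(d+T)\log^4(2dTK/\delta)$.
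\item[(b)] If they are hidden, then $\Reg\leqslant C(1+\sigma^2)\big[r(d+T)+\min\{T\sqrt d,\kappa^2r(d+T)\}\big]\log^4(2NdTK/\delta)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{thm:gauss}.} Part (a) is the direct counterpart of \cite[Theorem~4]{LM26}. The first epoch there has length $\sqrt N$, so the sample conditions of that theorem force $T\sqrt N$ to be at least of order $r(d+T)$. Up to logarithms and powers of $\mu$, the bound in (a) is therefore no larger at the shortest admissible horizon, and it does not grow afterwards. Part (a) uses the baseline rewards as noiseless measurements. Part (b) shows that the improvement over $\sqrt N$ does not depend on doing so. The safety guarantee implies \eqref{eq:problem} for every $\alpha$ whenever $r_b\geqslant0$. When $r_b<0$, the baseline itself violates \eqref{eq:problem}. The proof is in Appendix~\ref{app:gauss}.

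\begin{theorem}\label{thm:lower}
There are absolute constants $l_0,C_0>0$ and, for each $K$, a constant $c>0$ with the following property. Let $l\leqslant l_0$, $\sigma>0$, $r\geqslant2$ and $\min\{d,T\}\geqslant C_0r$, and put $\Lambda=\log(eNT)$.
\begin{enumerate}
\item[(a)] If $\delta\leqslant10^{-3}$, every $\delta$-safe algorithm has $\bE\,\Reg\geqslant c\min\{NT,\Psi_0/\Lambda\}$ on some instance with $\kappa\leqslant C_0$. This holds even if safety is required only on such instances.
\item[(b)] If $\delta\leqslant\min\{10^{-3},1/N\}$, every $\delta$-safe algorithm has $\bE\,\Reg\geqslant c\min\{NT,\Psi_\infty/\Lambda^2\}$ on some instance.
\item[(c)] Every algorithm, safe or not, has $\bE\,\Reg\geqslant c\,\sigma^2r(d+T)\log\big(1+\frac{NT}{\sigma^2r(d+T)}\big)$ on some instance with $\kappa\leqslant C_0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Discussion on Theorem~\ref{thm:lower}.} Under these hypotheses, fix $K$ and $l$ and take $\delta=\min\{10^{-3},1/N\}$. By Theorems~\ref{thm:safe}, \ref{thm:regret} and~\ref{thm:lower}, the minimax regret of $\delta$-safe algorithms is
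\[
\widetilde\Theta\Big(\min\Big\{NT,\ (1+s^2)\big[r(d+T)+T\min\{\sqrt d,s^2\}\big]\Big\}\Big),
\]
and it is $\widetilde\Theta(\min\{NT,\Psi_0\})$ over instances with $\kappa\leqslant C_0$. A single algorithm attains both rates. For fixed $\delta$ and $N\to\infty$, the coefficient of $\log N$ in Theorem~\ref{thm:regret} is optimal up to a constant.

\noindent{\bf Proof Sketch (Details in Appendix~\ref{app:lower}).} Under a Gaussian prior, an action whose reward is uncertain by more than the margin is likely to be unsafe. The remaining actions shrink the posterior slowly, which gives (a). For (b), we make all tasks identical. The rank bound still allows any one of them to differ, so the learner must stay close to the baseline in each task until it has excluded this. Part (c) bounds the regret per round from below by the posterior variance.

\begin{remark}
We have not optimized the logarithms or the constants. The constant in Theorem~\ref{thm:regret} contains $1/p$, which is exponential in $\mu^2$. The lower bounds are for fixed $K$ and for $\mu$ above an absolute constant, and (b) is not claimed for constant $\delta$. The regret bounds do not cover baselines chosen after the arms are seen, such as the fifth-best arm used in the experiments of \cite{LM26}.
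\end{remark}

\section{Conclusion}
With Gaussian arms, conservative multi-task bandits admit logarithmic regret, and the price of safety is an additive term that we have determined up to logarithms. A shared representation spreads the cost of estimation over the tasks. Without good conditioning, each task must still pay to verify its own estimate. The sharp dependence on $K$ and on intermediate values of $\kappa$ remains open, as does the extension to non-Gaussian arms.

\appendices
\section{Preliminaries}
\begin{prop}[Standard Gaussian tails]\label{p:tail}
For $x>0$ and $g\sim\cN(0,I_n)$,
\[
\bP(|G|>x)\leqslant2e^{-x^2/2},\qquad \bP(\|g\|>\sqrt n+x)\leqslant e^{-x^2/2},\qquad \bP(\|g\|\leqslant x\sqrt n)\leqslant(\sqrt e\,x)^n .
\]
If $x<1$, then $\bP(|\|g\|^2/n-1|>x)\leqslant2e^{-nx^2/8}$.
\end{prop}

\begin{prop}\label{p:mat}
With an absolute constant $C$, the following hold for $x>0$.
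\begin{enumerate}
\item[(i)] A $d\times T$ matrix with independent centered Gaussian columns, each of covariance at most $a^2I$, has norm at most $Ca(\sqrt{d+T}+x)$ with probability at least $1-e^{-x^2}$.
\item[(ii)] Let an $n\times k$ matrix have independent, centered, isotropic rows of sub-Gaussian norm at most $a$. With probability at least $1-2e^{-x^2}$, its singular values are within $Ca^2(\sqrt k+x)$ of $\sqrt n$.
\item[(iii)] The uniform distribution on the sphere of radius $\sqrt k$ in $\bR^k$ has sub-Gaussian norm at most $C$.
\end{enumerate}
\end{prop}
Parts (ii) and (iii) are Theorems 4.6.1 and 3.4.6 of \cite{Ver18}. For (i), the bilinear form at two fixed unit vectors is centered Gaussian with variance at most $a^2$. A union bound over $1/4$-nets of sizes $9^d$ and $9^T$ gives the claim.

\begin{prop}\label{p:mart}
Let $Z_1,\dots,Z_N\in[0,B]$ be adapted to a filtration $(\cF_n)$. With probability at least $1-\delta$, $\sum_nZ_n\leqslant2\sum_n\bE[Z_n\mid\cF_{n-1}]+B\log(1/\delta)$.
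\end{prop}
Indeed, $e^x\leqslant1+2x$ on $[0,1]$, so the exponentials of the partial sums of $(Z_n-2\bE[Z_n\mid\cF_{n-1}])/B$ form a supermartingale. Markov's inequality gives the claim.

\section{Supporting Results and Proofs}
An event in epoch $m$ is called \emph{likely} if its probability, given the history before the epoch, is at least $1-e^{-10L_m}$. The proofs of Theorems~\ref{thm:safe}, \ref{thm:est} and~\ref{thm:gauss} use at most $4N_mTK+10dT\leqslant e^{2L_m}$ likely events per epoch. Their intersection $\cE_m$ therefore satisfies
\begin{equation}\label{eq:good}
\bP(\cE_m^c)\leqslant e^{-8L_m},\qquad \sum_m\bP(\cE_m^c)\leqslant\delta .
\end{equation}
The first bound also holds conditionally on that history. For $m\leqslant0$, let $\cE_m$ be the sure event.

\begin{lemma}\label{lem:rot}
Let epoch $m$ be long and condition on the history before it. One can define Gaussian batches of size $4n_m$ and noise levels $\sigma_t$, independent across tasks, that equal the algorithm's batches whenever no collection fails. The collection of a greedy task succeeds on the intersection of two likely events.
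\end{lemma}
\begin{proof}
For a probing task, the recorded pair is $(\xi_1,\xi_1^\top\theta_t+\eta/\rho_m)$, as required.

Consider a greedy task and put $n=4n_m$. The index of $\hx$ and the marks depend only on the scores $\xi^\top u$. The scores are independent of the noises and of the components of the arms orthogonal to $u$. If there are too few marked rounds, append independent fictitious rounds. The first $n+1$ marked rounds then have the form
\[
X=Zu^\top+W(I-uu^\top),\qquad y=X\theta_t+\eta .
\]
Here $Z,W,\eta$ are independent, $W$ has i.i.d.\ standard normal entries, $\eta\sim\cN(0,\sigma^2I)$, and every entry of $Z$ is at least $2$.

When $\|g\|>\|Z\|$, set $Q=[I_n\ 0]$. In all cases define
\[
\widetilde X=gu^\top+QW(I-uu^\top),\qquad \widetilde y=\widetilde X\theta_t+Q\eta .
\]
The matrix $Q$ has orthonormal rows and depends only on $(Z,g)$. So, given $(Z,g)$, the matrix $QW$ is standard Gaussian and $Q\eta\sim\cN(0,\sigma^2I_n)$ is independent of it. Hence $(\widetilde X,\widetilde y)$ is a Gaussian batch. When $\|g\|\leqslant\|Z\|$ we have $QZ=g$, and this batch equals $(QX,Qy)$.

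Each batch is a function of its own task's arms, noises and auxiliary variables. It does not involve the baselines. This gives independence across tasks.

Rounds are marked independently with probability at least $p$, and $pN_m\geqslant10n_m$. By Chernoff's bound, fewer than $5n_m$ rounds are marked with probability at most $e^{-n_m}$. Also $\bP(\|g\|>2\sqrt n)\leqslant e^{-n/2}$. Both bounds are at most $e^{-10L_m}$.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $(X,y)$ be a Gaussian batch of size $n\geqslant C_1L_m$ and noise level $\varsigma$ for $\theta$. Fix $\vartheta$, and put $\Delta=\theta-\vartheta$, $\nu^2=\|\Delta\|^2+\varsigma^2$ and $h=X^\top(y-X\vartheta)/n$. Then
\[
\|y-X\vartheta\|^2/n=\chi\nu^2,\qquad h=\chi\Delta+g,
\]
where $n\chi\sim\chi^2_n$ and, given $\chi$, the vector $g$ is centered Gaussian with covariance at most $\chi\nu^2I/n$. For a fixed vector $a$, each of the events
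\[
|\chi-1|\leqslant C\sqrt{L_m/n},\qquad |a^\top(h-\Delta)|\leqslant C\|a\|\nu\sqrt{L_m/n}
\]
is likely. Here $C$ is absolute and does not depend on $C_1$.
\end{lemma}
\begin{proof}
The case $\nu=0$ is trivial. Otherwise the residual $z=X\Delta+\eta$ is $\cN(0,\nu^2I_n)$. Gaussian conditioning gives $X=z\Delta^\top/\nu^2+W$, where $W$ is independent of $z$ and has i.i.d.\ $\cN(0,I-\Delta\Delta^\top/\nu^2)$ rows. Take $\chi=\|z\|^2/(n\nu^2)$ and $g=W^\top z/n$, and apply Proposition~\ref{p:tail}.
\end{proof}

\begin{lemma}\label{lem:round}
Fix $r_b\in\bR$, $o\geqslant0$, and vectors with $l\leqslant\|\theta\|\leqslant1$, $\|\hth\|\geqslant l/2$ and $\|\Delta\|\leqslant l/2$, where $\Delta=\theta-\hth$. Play $\hx$ if $\hx^\top\hth\geqslant r_b+o$, and play the baseline otherwise. The regret, averaged over the arms, is at most
\[
C\mu^4\ell_K\big[(1+r_b^2)\|\Delta\|^2+o^2\big].
\]
Under any rule, the average regret is at most $C(\ell_K+|r_b|)$. Here $C$ is absolute.
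\end{lemma}
\begin{proof}
The second claim follows from $\bE\max_j|\xi_j^\top\theta|\leqslant C\ell_K$.

Let $Z$ be the maximum of $K$ independent standard normals, with density $\phi_K=K\phi\Phi^{K-1}$. For $z\geqslant\sqrt{2\log K}$ we have $K\phi(z)\leqslant1$. For smaller $z$, use $\phi(z)\leqslant(1+z_+)(1-\Phi(z))$ and $K(1-\Phi)\Phi^{K-1}\leqslant1$. Thus $\phi_K\leqslant C\ell_K$.

Put $u=\hth/\|\hth\|$ and $a=u^\top\theta$. Then $|a-\|\hth\||\leqslant\|\Delta\|$, and
\begin{equation}\label{eq:angle}
0\leqslant\|\theta\|-a=\frac{\|\Delta\|^2-(\|\theta\|-\|\hth\|)^2}{2\|\hth\|}\leqslant\frac{\|\Delta\|^2}{l}.
\end{equation}
In particular $a\in[3l/4,1]$. Define
\begin{equation}\label{eq:f}
f(x)=\bE\max\{r_b,xZ\},\qquad x\geqslant0 .
\end{equation}
The optimal action earns $f(\|\theta\|)$ on average, and $f(\|\theta\|)-f(a)\leqslant C\ell_K\|\Delta\|^2/l$.

The component of $\hx$ orthogonal to $u$ is centered and independent of the scores. So, with $Z=\hx^\top u$, the rule earns $aZ$ on average when $Z\geqslant z_2=(r_b+o)/\|\hth\|$, and it earns $r_b$ otherwise. With the threshold $z_1=r_b/a$ in place of $z_2$, it would earn $f(a)$. The two thresholds disagree only when $Z$ lies between them, and the loss is then at most $|z_1-z_2|$. The average loss is thus at most $C\ell_K(z_1-z_2)^2$. Finally, $|z_1-z_2|\leqslant C\mu^2(|r_b|\|\Delta\|+o)$.
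\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}
We work with the Gaussian batches of Lemma~\ref{lem:rot} and drop the index $m$. All estimates lie in the unit ball. So in every use of Lemma~\ref{lem:batch}, its parameter $\nu$ is at most $\nu_m$.

\emph{Total error.} Let $E=Y-\Theta$ and $E_t'=\hth_t+h_t^{(2)}(\hth_t)-\theta_t$. Weyl's inequality gives $\lambda_{r+1}(Y)\leqslant\|E\|$, so $\|(I-\hP)\Theta\|\leqslant2\|E\|$. This matrix has rank at most $r$, and projecting onto the unit ball does not increase the distance to $\theta_t$. Hence
\begin{equation}\label{eq:split}
\|\Delta_t\|^2\leqslant\|(I-\hP)\theta_t\|^2+\|\hP E_t'\|^2,\qquad
\sum_t\|\Delta_t\|^2\leqslant4r\|E\|^2+\sum_t\|\hP E_t'\|^2 .
\end{equation}
By Lemma~\ref{lem:batch}, column $t$ of $E$ is $(\chi_t-1)(\theta_t-\hth_t)+g_t$. We bound the first part in Frobenius norm, and the second by Proposition~\ref{p:mat}(i) conditionally on the $\chi_t$. On $T+1$ likely events,
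\[
\|E\|\leqslant C\sqrt{TL/n}+C\nu\sqrt{(d+T+L)/n}\leqslant\omega .
\]
The projector $\hP$ is independent of the second batches. Applying Lemma~\ref{lem:batch} along an orthonormal basis of its range gives $\|\hP E_t'\|^2\leqslant C\nu^2rL/n\leqslant r\omega^2/T$. So \eqref{eq:split} yields $\sum_t\|\Delta_t\|^2\leqslant5r\omega^2$.

\emph{The bound $S$.} Put $\lambda=\lambda_r(\Theta)$, so that $|\lambda_r(Y)-\lambda|\leqslant\omega$. If $\lambda=0$, then $S=\infty$. Otherwise $\theta_t=\Theta a$ for some $a$ with $\|a\|\leqslant1/\lambda$, and $r\lambda^2\leqslant T$. Then \eqref{eq:split} gives $\|\Delta_t\|^2\leqslant5\omega^2/\lambda^2\leqslant S$. If $\lambda\geqslant4\omega$, then $S\leqslant20\omega^2/\lambda^2$. Hence $\min\{S,4\}\leqslant64\omega^2/\lambda^2$ in every case.

\emph{The bound $A_t$.} Condition on the first two batches of all tasks. By Lemma~\ref{lem:batch},
\[
A_t=2\chi\|\Delta_t\|^2+2(\chi-1)\sigma_t^2+C_1\sigma_t^2\sqrt{L/n},
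\]
and it is likely that $|\chi-1|\leqslant C\sqrt{L/n}\leqslant1/2$. Then $\|\Delta_t\|^2\leqslant A_t\leqslant3\|\Delta_t\|^2+2C_1\sigma_t^2\sqrt{L/n}$.

\emph{The bound $U_t$.} Write $h,h'$ for the two vectors in $U_t$. Lemma~\ref{lem:batch} along the coordinate axes gives $\|h\|\leqslant\|\Delta_t\|+C\nu\sqrt{dL/n}$. Apply it also to $h$ along $\Delta_t$, and to $h'$ along $h$ conditionally on $h$. On these $d+2$ likely events,
\[
\big|h^\top h'-\|\Delta_t\|^2\big|\leqslant|h^\top(h'-\Delta_t)|+|\Delta_t^\top(h-\Delta_t)|
\leqslant C\nu\sqrt{L/n}\,(\|h\|+\|\Delta_t\|)\leqslant\tfrac12\|\Delta_t\|^2+C\nu^2L\sqrt d/n .
\]
Thus $\|\Delta_t\|^2\leqslant U_t\leqslant3\|\Delta_t\|^2+2C_1\nu^2L\sqrt d/n$. Since also $\|\Delta_t\|\leqslant2$, we obtain \eqref{eq:radbound}.

\emph{Mean squared error.} Under the extra hypotheses, the parameter $\nu^2$ of Lemma~\ref{lem:batch} is at most $\sigma^2+D^2$ for the first two batches. We have $\bE(\chi_t-1)^2=2/n$, and $\bE\max_t\chi_t\leqslant C$ because $n\geqslant\log T$. Integrating Proposition~\ref{p:mat}(i) gives $\bE\|E\|^2\leqslant C(d+T)(\sigma^2+D^2)/n$. Also $\bE\|\hP E_t'\|^2\leqslant2D^2/n+r(\sigma^2+D^2)/n$. Inserting these into \eqref{eq:split} proves \eqref{eq:mse}. \qed

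\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
For each arm $\xi$ of task $t$ in epoch $m$, the events $|\xi^\top\theta_t|\leqslant\beta_m$ and $|\xi^\top(\theta_t-\hth_t)|\leqslant\beta_m\|\theta_t-\hth_t\|$ are likely. Work on $\bigcap_m\cE_m$. There, Theorem~\ref{thm:est} gives $\|\theta_t-\hth_t\|\leqslant\epsilon_t$ in every epoch.

A probing action earns at least $r_b-\rho_m(1+\beta_m)=r_b-\gamma$. An arm accepted by \eqref{eq:rule} earns at least $r_b+(w_t-\gamma)_+-w_t\geqslant r_b-\gamma$. The baseline earns $r_b$. Since $\gamma\leqslant\alpha r_b$, the claim follows from \eqref{eq:good}. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
The bound $C\ell_KNT$ follows from Lemma~\ref{lem:round}. For the others, consider the state at the start of epoch $m$. Put $\Delta_t=\theta_t-\hth_t$, $\gamma'=\gamma l/2$, and
\[
q_t=\|\Delta_t\|^2+\min\{1,w_t^2\}\one\{w_t>\gamma'\}\leqslant5,\qquad Q_m=\sum_tq_t .
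\]
Let $P_m$ be the number of probing tasks, and let $\cG_m=\cE_{m-1}\cap\cE_{m-2}$. On $\cE_{m-1}$ we have $\|\Delta_t\|\leqslant\epsilon_t\leqslant w_t$, so a task is probing exactly when $w_t>l/2$. By Lemma~\ref{lem:round}, each round of the epoch then has conditional expected regret at most $C\ell_KQ_m$.

\emph{Step 1: the cost of one epoch.} Write $L=L_m$ and
\[
\Psi_1=\Psi_0+(1+s^2)\min\{T\sqrt d,\kappa^2r(d+T)\},\qquad \Psi_2=\Psi_0+Ts^4 .
\]
Note that $\min\{\Psi_1,\Psi_2\}\leqslant\Psi$. We claim that
\begin{align}
N_m\sum_tw_t^2\leqslant CL^3\Psi_1\quad\text{and}\quad N_mP_m&\leqslant CL^5\Psi_2&&\text{on }\cE_{m-1},\label{eq:c1}\\
N_mQ_m&\leqslant CL^5\Psi&&\text{on }\cG_m.\label{eq:c2}
\end{align}
If $m=1$ or epoch $m-1$ is not long, then $N_m\leqslant CL$. The claims then follow from $w_t^2\leqslant100L$ and $T\leqslant\Psi_0$.

Otherwise we apply Theorem~\ref{thm:est} to epoch $m-1$. For that epoch, $N_m\leqslant Cn_{m-1}$, $\nu_{m-1}^2\leqslant CL(1+s^2)$ and $\sigma_t^2\leqslant CLs^2$. This gives
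\begin{equation}\label{eq:tot}
N_m\sum_t\|\Delta_t\|^2\leqslant CL^2\Psi_0 .
\end{equation}
Since $Tl^2\leqslant r\lambda_1(\Theta)^2$, we have $T/\lambda_r(\Theta)^2\leqslant\mu^2\kappa^2r$. Summing \eqref{eq:radbound} over $t$, with its second or third term, gives the first half of \eqref{eq:c1}.

The first term of \eqref{eq:radbound} gives $w_t^2\leqslant CL\|\Delta_t\|^2+a_t$, where $a_t=CL^{3/2}\sigma_t^2/\sqrt{N_m}$. If $a_t<w_t^2/2$, then $w_t^2\leqslant2CL\|\Delta_t\|^2$. If $a_t\geqslant w_t^2/2$ and $w_t>x>0$, then $w_t^2\leqslant w_t^4/x^2\leqslant4a_t^2/x^2$. Hence
\begin{equation}\label{eq:thr}
w_t^2\one\{w_t>x\}\leqslant CL\|\Delta_t\|^2+\frac{CL^3\sigma_t^4}{x^2N_m}.
\end{equation}
Taking $x=l/2$, summing over $t$ and using \eqref{eq:tot} gives the second half of \eqref{eq:c1}.

Now take $x=\gamma'$ in \eqref{eq:thr} for the tasks that were greedy in epoch $m-1$. They have $\sigma_t=\sigma$, and $\sigma^4/\gamma'^2\leqslant Cs^4$. For the other tasks use $q_t\leqslant5$. On $\cG_m$ we get
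\[
N_mQ_m\leqslant5N_mP_{m-1}+CL^3\Psi_2\leqslant CL^5\Psi_2 .
\]
Also $Q_m\leqslant2\sum_tw_t^2$, so $N_mQ_m\leqslant CL^3\Psi_1$. This proves \eqref{eq:c2}.

\emph{Step 2: high probability.} The first $N$ rounds meet $M=\lfloor\log_2N\rfloor+1$ epochs. On $\bigcap_m\cE_m$, the conditional expected regrets sum to at most $C\ell_KML_M^5\Psi$, and each round has regret at most $B=2T\beta_M$. Apply Proposition~\ref{p:mart} to the regrets of the rounds, truncated at $B$. As $T\leqslant\Psi$ and $\ell_K,M,L_M\leqslant C\log(2NdTK/\delta)$, the high-probability bound follows.

\emph{Step 3: expectation.} By \eqref{eq:good}, the events $\cG_m^c$ contribute at most $\sum_mC\ell_KTN_me^{-8L_m}\leqslant C\ell_K$.

We have $L_m\leqslant m+L_\star$ and $\Psi_1/\gamma^2\leqslant e^{CL_\star}$. So by \eqref{eq:c1} there is an integer $1\leqslant m_0\leqslant CL_\star$ such that, for all $m\geqslant m_0$, epoch $m$ is long and $\max_tw_t^2\leqslant\gamma'^22^{-m/2}$ on $\cE_{m-1}$. By \eqref{eq:c2}, the epochs up to $m_0$ contribute at most $C\Psi L_\star^7$.

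Let $m>m_0$. On $\cE_{m-2}$, all tasks are greedy in epoch $m-1$ and start it with squared error at most $2^{-(m-1)/2}$. On $\cG_m$ we have $Q_m=\sum_t\|\Delta_t\|^2$. Hence \eqref{eq:mse} gives
\[
\bE[\one_{\cG_m}N_mQ_m]\leqslant Cr(d+T)(\sigma^2+2^{-m/2}).
\]
There are at most $\log_2N$ such epochs. Summing over them completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
In both variants, probing tasks play the baseline. The two likely events of Appendix~\ref{app:safe} are imposed on the baselines as well as the arms. The proof of Theorem~\ref{thm:est} only needs independent Gaussian batches with known noise levels satisfying $4+\sigma_t^2\leqslant\nu_m^2$.

(a) Every task uses the pairs $(b,r_b)$ as its batch, with $\sigma_t=0$, $\nu_m=2$ and $p=1$. Greedy tasks use \eqref{eq:rule} with $\gamma=0$. Safety follows as in Appendix~\ref{app:safe}. After $d$ rounds the baselines of each task span $\bR^d$ almost surely. The learner then solves for $\theta_t$ and plays optimally from there on.

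On $\cE_{m-1}$, Lemma~\ref{lem:round} and $\bE r_b^2\leqslant1$ bound the expected regret of a round by $C\ell_K\sum_tw_t^2$. The first term of the minimum in \eqref{eq:radbound} vanishes, so $N_m\sum_tw_t^2\leqslant CL_m^2r(d+T)$. Sum over the $O(\log2d)$ epochs that meet the first $d$ rounds. The failure events and the high-probability statement are handled as in Steps 2 and 3 above.

(b) Set $\sigma_t=\sigma$, $\nu_m^2=4+\sigma^2$ and $p=\bP(G\geqslant2)$. A probing task records the pairs $(b,y)$. A greedy task plays $\hx$ if $(\hx-b)^\top\hth_t\geqslant2w_t$, and plays $b$ otherwise. On $\bigcap_m\cE_m$ it never earns less than $r_b$.

Mark a round if the played action $x$ has $x^\top u\geqslant2$. This has probability at least $p$, because $x^\top u\geqslant b^\top u$. The choice and the mark depend only on the $K+1$ scores along $u$. So Lemma~\ref{lem:rot} holds with the same proof.

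Let $Z'$ be the largest of these scores, and let $a=u^\top\theta_t$. The expected regret of a greedy task is
\[
(\|\theta_t\|-a)\,\bE Z'+a\,\bE(Z'-x^\top u).
\]
The difference $Z'-x^\top u$ is at most $4w_t/l$. It is nonzero only if $b^\top u$ falls in an interval of length at most $4w_t/l$ determined by the arms. With \eqref{eq:angle}, the expected regret is at most $C\ell_Kw_t^2$. The same bound holds for probing tasks, since they have $w_t>l/2$. As in \eqref{eq:c1},
\[
N_m\sum_tw_t^2\leqslant CL_m^2(1+\sigma^2)\big[r(d+T)+\min\{T\sqrt d,\kappa^2r(d+T)\}\big].
\]
Sum over the epochs as in (a). In both parts $p$ is absolute, so $C$ is polynomial in $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Here $c$ and $C$ may depend on $K$. Put $\tau=10^{-2}$ and $l_0=10^{-6}$.

\noindent{\bf A Gaussian experiment.} Suppose that a group of $J$ tasks shares the parameter $\theta=\theta_0+v$, where $v\sim\cN(0,\tau^2P_{\cU}/k)$ and $\cU$ is a subspace of dimension $k$. Their baseline is a fixed vector $b\perp\cU$, so its reward $r_b\in(0,1]$ does not depend on $v$. The other tasks have fixed baselines and parameters independent of $v$.

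Let $\cF_n$ contain those other parameters, the learner's random seed, and all data before round $n$. Let $\cF_n^+$ add the arms and actions of round $n$. Given either, $v$ is Gaussian with mean $\bar v_n$ and covariance $\Sigma_n$, where on $\cU$
\[
\Sigma_n^{-1}=k\tau^{-2}I+\sigma^{-2}\sum zz^\top .
\]
The sum runs over $z=P_{\cU}x$ for the group's actions $x$ before round $n$. For an action of round $n$, put $\varsigma^2=z^\top\Sigma_nz$. Fix $\gamma_0>0$, and let $n^*$ be the first round in which some action of the group has $\varsigma>\gamma_0$.

\begin{lemma}\label{lem:slow}
There is a constant $C_K$ with the following property. Let $n_0\leqslant N$, put $\zeta=\frac{400\tau^2J(n_0-1)}{k(1+\sigma^2/\gamma_0^2)}$, and suppose $C_K\Lambda\zeta\leqslant1$. Call round $n$ \emph{regular} if $\|\bar v_n\|^2\leqslant\zeta$ and every action of the group in that round satisfies
\begin{equation}\label{eq:regular}
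\varsigma^2\geqslant\frac{\tau^2\|z\|^2}{2k},\qquad (z^\top\bar v_n)^2\leqslant C_K\Lambda\zeta\,\varsigma^2 .
\end{equation}
With probability at least $0.99$, all rounds $n\leqslant n':=\min\{n^*,n_0\}$ are regular.
\end{lemma}
\begin{proof}
Process the observations one at a time. One made in a round $n<n^*$, when the current covariance is $\Sigma\preceq\Sigma_n$, lowers the trace by
\[
\frac{\|\Sigma z\|^2}{\sigma^2+z^\top\Sigma z}\leqslant\frac{\tau^2}{k}\cdot\frac{z^\top\Sigma z}{\sigma^2+z^\top\Sigma z}\leqslant\frac{\tau^2}{k(1+\sigma^2/\gamma_0^2)} .
\]
Hence $\tr(\Sigma_1-\Sigma_{n'})\leqslant\zeta/400$. The means $\bar v_n$ form an $\cF_n^+$-martingale, $n'$ is a bounded stopping time, and $\bE\|\bar v_{n'}\|^2=\bE\tr(\Sigma_1-\Sigma_{n'})$. By Doob's inequality, $\max_{n\leqslant n'}\|\bar v_n\|^2\leqslant\zeta/2$ with probability at least $0.995$. On that event, $H_n=\bar v_n\bar v_n^\top+\Sigma_1-\Sigma_n\succeq0$ has trace at most $\zeta$ for all $n\leqslant n'$.

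Let $V$ be the span of the projections onto $\cU$ of one task's arms in round $n$. Given $\cF_n$, it is a uniformly random subspace of $\cU$ of dimension $\min\{K,k\}$. By Proposition~\ref{p:mat}(iii), $k\|P_Va\|^2$ has sub-exponential norm at most $C$ for each unit vector $a\in\cU$. Diagonalizing $H_n$ and using the triangle inequality, $k\tr(P_VH_n)$ has sub-exponential norm at most $C\tr H_n$. A union bound over at most $NT$ pairs $(n,t)$ gives $k\tr(P_VH_n)\leqslant C\Lambda\tr H_n$ for all of them, with probability at least $0.995$.

Every action has $z\in V$. So on both events, for $n\leqslant n'$,
\[
(z^\top\bar v_n)^2+\big(\tau^2\|z\|^2/k-\varsigma^2\big)=z^\top H_nz\leqslant C\Lambda\zeta\|z\|^2/k .
\]
Both terms on the left are nonnegative. Taking $C_K=2C/\tau^2$ gives \eqref{eq:regular}.
\end{proof}

\noindent{\bf Priors for (a) and (c).} We divide the tasks into groups. Group $i$ has parameter $ae_{j(i)}+v_i$ with $v_i\in\cU_i$, and baseline $(r_b/a)e_{j(i)}$. Here $e_j$ is the $j$th coordinate vector and $a=c\,r_l/\sqrt{r\Lambda}\leqslant l_0/4$, with $c$ small.
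\begin{itemize}
\item If $d\geqslant T$, take $r$ groups of nearly equal size, $j(i)=1$ and $\cU_i=e_1^\perp$. Then $k=d-1$.
\item If $d<T$, each task is its own group. Take $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$, and let $\cU_i$ be spanned by the $e_j$ with $j\leqslant r$ and $j\neq j(i)$. Then $k=r-1$.
\end{itemize}
In both cases $k$ times the number of groups is of order $r(d+T)$, and $J/k$ is of order $T/(r(d+T))$.

Under the prior $\pi$, the $v_i$ are independent $\cN(0,\tau^2P_{\cU_i}/k)$ vectors, each conditioned on $l_0\leqslant\|v_i\|\leqslant1/2$. By Markov's inequality and Proposition~\ref{p:tail}, each such condition has probability at least $1-4\tau^2-\sqrt e\,l_0/\tau\geqslant0.999$. Let $\cA$ be the event that all these conditions hold and $\kappa\leqslant C_0$. On $\cA$ the instance satisfies our assumptions.

We check that $\pi(\cA)\geqslant0.999$ when $C_0$ is large. In the first case, $[v_1\cdots v_r]$ is a $k\times r$ standard Gaussian matrix with its columns rescaled to lengths in $[l_0,1/2]$. By Proposition~\ref{p:mat}(ii), with probability at least $0.999$ the Gaussian matrix has all singular values, and hence all column norms, in $[\sqrt k/2,2\sqrt k]$. In the second case, each $v_i$ is rotation invariant in $\cU_i$ with length in $[l_0,1/2]$. Apply Proposition~\ref{p:mat}(ii) and (iii) to the odd and the even tasks separately. With probability at least $0.999$, the matrix $\sum_iv_iv_i^\top$ lies between two absolute multiples of $(T/r)(P_{\cU_1}+P_{\cU_2})$. In both cases, the $r$ singular values of the random part of $\Theta$ are within absolute factors of $\sqrt{T/r}$. The remaining part has norm at most $a\sqrt T\leqslant c\sqrt{T/r}$, so $\kappa\leqslant C_0$.

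Let $\pi_i$ be $\pi$ with the conditioning on $v_i$ removed. Under $\pi_i$, group $i$ follows the Gaussian experiment and $\pi_i(\cA)\geqslant0.998$. If $R_i\geqslant0$ is the regret of group $i$, then
\begin{equation}\label{eq:reduce}
\sup_{\Theta\in\cA}\bE\,\Reg\geqslant\sum_i\bE_\pi[\one_{\cA}R_i]\geqslant\sum_i\bE_{\pi_i}[\one_{\cA}R_i].
\end{equation}

Fix $i$, work under $\pi_i$, and let $\mathrm{reg}_n$ be the regret of one task of the group in round $n$. Put $\bar\theta=\theta_0+\bar v_n$ and $\theta'=2\bar\theta-\theta$. Let $\mathcal B$ be the event that $\cA$ holds both for $\theta$ and with $\theta'$ in its place. Given $\cF_n$, the vector $\theta-\bar\theta$ is symmetric and independent of the arms and the action $x$. Hence $\bP(\mathcal B)\geqslant0.996$ and $\bE[\one_{\mathcal B}\,x^\top(\theta-\bar\theta)]=0$. With $f$ as in \eqref{eq:f}, the average of $x^\top\bar\theta$ over the arms is at most $f(\|\bar\theta\|)$. Therefore
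\begin{equation}\label{eq:reflect}
\bE[\one_{\cA}\,\mathrm{reg}_n]\geqslant\tfrac12\bE[\one_{\mathcal B}D_n],\qquad D_n=f(\|\theta\|)+f(\|\theta'\|)-2f(\|\bar\theta\|).
\end{equation}
The function $f$ is convex and at least $f(0)$, so it is nondecreasing and $D_n\geqslant0$. By convexity,
\begin{equation}\label{eq:slope}
f(l_0)-f(l_0/2)\geqslant f(l_0/2)-f(0)\geqslant c_0:=\bE(l_0G/2-1)_+>0 .
\end{equation}

\noindent{\bf Proof of (a).} Take $r_b=r_l$, $\gamma_0=\gamma$ and $n_0=\min\{N,1+\lfloor ck(1+s^2)/(J\Lambda)\rfloor\}$. For small $c$, Lemma~\ref{lem:slow} applies and $\zeta\leqslant l_0^2/16$. Call a round \emph{good} if it is regular and all the group's arms satisfy $a\,\xi^\top e_{j(i)}\leqslant r_l$. By the choice of $a$, all rounds up to $\min\{n^*,n_0\}$ are good with probability at least $0.98$.

Suppose that $n^*\leqslant n_0$ and round $n^*$ is good. This event belongs to $\cF_{n^*}^+$. On it, some action has $\varsigma>\gamma$, $z^\top\bar v_{n^*}\leqslant\varsigma$ and $x^\top\theta-r_l\leqslant z^\top v$. That action violates the constraint with conditional probability at least $\bP(G<-2)>0.022$. The total probability of a violation is at most $\delta+\pi_i(\cA^c)\leqslant0.003$. So the event has probability at most $0.14$.

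Thus, with probability at least $0.84$, all rounds up to $n_0$ are regular. In a regular round $\|\bar\theta\|\leqslant l_0/2$, so $D_n\geqslant2c_0$ on $\mathcal B$ by \eqref{eq:slope}. Now \eqref{eq:reflect} gives
\[
\bE_{\pi_i}[\one_{\cA}R_i]\geqslant cJn_0\geqslant c\min\{JN,k(1+s^2)/\Lambda\}.
\]
Summing in \eqref{eq:reduce} proves (a). Since $n_0\geqslant1$, the same argument gives the lower bound $cT$, which we use in (b).

\noindent{\bf Proof of (b).} If $s\leqslant1$ or $d\leqslant C\Lambda$, then $\Psi_\infty\leqslant C\sqrt\Lambda\,\Psi_0$ and (a) suffices. So assume $s>1$ and $d>C\Lambda$ with $C$ large, and set
\[
n_0=\min\big\{N,\ 1+\big\lfloor c_1\min\{s^2\sqrt{d/\Lambda},\,s^4\}\big\rfloor\big\}
\]
for a small constant $c_1$. In view of (a), it is enough to prove a lower bound $cTn_0$. Because of the bound $cT$, we may assume that $n_0$, and hence $N$, exceeds a large constant depending on $K$.

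All baselines equal $(r_l/l_0)e_1$. Under $\bP_0$, every task has parameter $\theta_0=l_0e_1$. Fix a task $t$. Under $\bP_1$, this task alone follows the Gaussian experiment with $J=1$, $\cU=e_1^\perp$ and $k=d-1$. The resulting instance has rank two. It satisfies our assumptions unless $\|v\|>1/2$, which has probability at most $e^{-k}\leqslant1/N$. So a violation has $\bP_1$-probability at most $2/N$.

Take $\gamma_0=\tau\gamma/(6\sqrt K)$. Then $\zeta\leqslant(n_0-1)/(ks^2)\leqslant2c_1/\Lambda$, and Lemma~\ref{lem:slow} applies. Write the action of task $t$ as $x=(1-\|w\|_1)b+\sum_jw_j\xi_j$, with weights $w\in\bR_+^K$. Call a round \emph{typical} if it is regular and
\[
\|z\|\geqslant\sqrt k\,\|w\|/2,\qquad \sum_j(\xi_j^\top e_1)^2\leqslant2K+4\log(400N).
\]
By Propositions~\ref{p:mat}(ii) and~\ref{p:tail}, each of these two conditions fails with probability at most $1/(400N)$. So all rounds up to $\min\{n^*,n_0\}$ are typical with $\bP_1$-probability at least $0.98$. In a typical round, \eqref{eq:regular} gives
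\begin{equation}\label{eq:weights}
\|w\|\leqslant3\varsigma/\tau .
\end{equation}

\emph{Safety forces caution under $\bP_1$.} Suppose that $n^*\leqslant n_0$ and round $n^*$ is typical. In that round $\gamma\leqslant6\sqrt K\varsigma/\tau$, $z^\top\bar v_{n^*}\leqslant\varsigma$, and
\[
x^\top\theta-r_l\leqslant l_0\|w\|\sqrt{2K+4\log(400N)}+z^\top v .
\]
By \eqref{eq:weights}, the conditional probability of a violation is at least
\[
\bP\Big(G>1+\frac{6\sqrt K}{\tau}+\frac{3l_0}{\tau}\sqrt{2K+4\log(400N)}\Big)\geqslant N^{-1/2}.
\]
The last step uses $3l_0/\tau=3\cdot10^{-4}$ and that $N$ is large. So the event we supposed has probability at most $2N^{-1/2}\leqslant0.01$. Let $\bar n$ be the first round that is not typical or has $\varsigma>\gamma_0$. We have shown that $\bP_1(\bar n>n_0)\geqslant0.97$.

\emph{Cautious play cannot tell $\bP_1$ from $\bP_0$.} The quantities $\bar v_n$, $\Sigma_n$ and $\bar n$ are functions of the observed data and the seed, so they are also defined under $\bP_0$. Stop the data just before the rewards of round $\min\{\bar n,n_0\}$. The two laws differ only in the conditional distribution of $y_{n,t}-x_{n,t}^\top\theta_0$. It is $\cN(z^\top\bar v_n,\sigma^2+\varsigma^2)$ under $\bP_1$ and $\cN(0,\sigma^2)$ under $\bP_0$. For $n<\bar n$, by \eqref{eq:regular} and $\varsigma\leqslant\gamma$, the Kullback--Leibler divergence of the first from the second is at most
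\[
\frac{(z^\top\bar v_n)^2}{2\sigma^2}+\frac{\varsigma^4}{4\sigma^4}\leqslant\frac{C_K\Lambda\zeta}{s^2}+\frac1{s^4}.
\]
By the chain rule, the divergence between the stopped laws is at most
\[
\frac{C_K\Lambda(n_0-1)^2}{ks^4}+\frac{n_0-1}{s^4}\leqslant\frac18
\]
for small $c_1$. Pinsker's inequality gives $\bP_0(\bar n>n_0)\geqslant0.7$.

\emph{Caution is costly under $\bP_0$.} Before round $\bar n$, \eqref{eq:weights} gives $\|w\|_1\leqslant3\sqrt K\gamma_0/\tau\leqslant1/2$. The regret of such a round is therefore at least $\frac12(l_0\xi_1^\top e_1-1)_+$. These variables are i.i.d., with a positive mean and a finite variance that are absolute constants. Since $n_0$ is large, their sum over $n_0$ rounds is at least $cn_0$ with probability at least $0.9$. Hence task $t$ has expected regret at least $0.6\,cn_0$ under $\bP_0$. The law $\bP_0$ does not depend on $t$, so summing over the tasks proves (b).

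\noindent{\bf Proof of (c).} Return to the priors $\pi_i$ and take $r_b=1$. Then $f''(x)=\phi_K(1/x)/x^3\geqslant c$ on $[l_0,1]$. On $\mathcal B$, put $x=\|\theta\|$, $x'=\|\theta'\|$, $\bar x=(x+x')/2$ and $y=\|\bar\theta\|\leqslant\bar x$. By convexity and \eqref{eq:slope}, $f(\bar x)-f(y)\geqslant c_0(\bar x-y)$. So $D_n\geqslant c(x-x')^2+2c_0(\bar x-y)$. The parallelogram law gives
\[
\|\theta-\bar\theta\|^2=\frac{(x-x')^2}{4}+\bar x^2-y^2\leqslant\frac{(x-x')^2}{4}+2(\bar x-y).
\]
Hence $D_n\geqslant c\|\theta-\bar\theta\|^2$ on $\mathcal B$.

Every action has $\bE\|z\|^2\leqslant Kk$, so $\bE\tr\Sigma_n^{-1}\leqslant k^2/\tau^2+J(n-1)Kk/\sigma^2$. Markov's inequality and $\tr\Sigma_n\geqslant k^2/\tr\Sigma_n^{-1}$ show that, with probability at least $0.99$,
\[
\tr\Sigma_n\geqslant\frac{c\,k\sigma^2}{k\sigma^2+J(n-1)} .
\]
By the Paley--Zygmund inequality, $\|\theta-\bar\theta\|^2\geqslant\frac12\tr\Sigma_n$ with probability at least $1/12$ given $\cF_n$. These two events and $\mathcal B$ hold together with probability at least $0.07$. Thus \eqref{eq:reflect} gives
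\[
\bE_{\pi_i}[\one_{\cA}R_i]\geqslant\sum_{n=1}^N\frac{c\,Jk\sigma^2}{k\sigma^2+J(n-1)}\geqslant c\,k\sigma^2\log\Big(1+\frac{JN}{k\sigma^2}\Big).
\]
Summing in \eqref{eq:reduce} proves (c). \qed

\end{document}
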